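\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fb}{\mathbb{F}_2}
\newcommand{\Gb}{\mathbb{G}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\ed}{\mathsf{ed}}
\newcommand{\MPNN}{\mathsf{MPNN}}
\newcommand{\eps}{\varepsilon}

\title{Graph Edit Distance from Small Pattern Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graphlet kernels, homomorphism embeddings and many graph neural networks describe a graph by how often small patterns occur in it. Such counts are known to control the cut distance, under which two independent random graphs are nearly identical. We determine how large the patterns must be to control the edit distance. If two graphs with $n$ vertices, or two stochastic block models with $n$ blocks, have $k$-vertex pattern distributions within total variation distance $1/2$, then their normalised edit distance is $O(\log n/\sqrt k)$. This rate is optimal up to a constant factor. For patterns with at most $c\log^2n$ vertices, even exact counts followed by message passing fail to distinguish some graphs that are $\Omega(n^2)$ edits apart. The pattern size needed for any small fixed accuracy is therefore $\Theta(\log^2n)$. The same threshold governs testing between two block models and learning a block model from small unaligned graphs.
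\end{abstract}

\section{Introduction}

\paragraph{Context.}
A common way to turn a graph into a feature vector is to count small patterns in it. The counts can be passed to a kernel method \citep{Sher,NT}, attached to vertices before message passing \citep{Bour,BGRR}, or matched against those of a generative model \citep{Ram}. In each case one would like graphs with similar counts to be similar. \citet{Grohe} asks for connections between distances derived from homomorphism counts and distances obtained by aligning adjacency matrices.

One such connection is classical. Graphs with the same densities of $k$-vertex patterns are at \emph{cut distance} $O(1/\sqrt{\log k})$ \citep{BCLSV}. The cut distance is, however, a weak notion of similarity. Two independent random graphs are at cut distance $o(1)$, although every alignment of them disagrees on almost half of the vertex pairs. To say that two graphs have nearly the same edges one needs the \emph{edit distance}, or its fractional versions, the Gromov--Wasserstein distances.

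For the edit distance, the pattern size must grow with the number $n$ of vertices. Exact identification requires patterns of size linear in $n$ \citep{Nydl}. For a fixed error, the best bound we are aware of is $\tilde O(\sqrt n)$, which follows from the isomorphism tester of \citet{FM}. For stochastic block models with $q$ blocks, estimation theory gives a bound of order $q$ \citep{KTV,KV}. We show that the correct orders are $\log^2n$ and $\log^2q$.

\paragraph{Our contributions.}
We treat graphs as a special case of block models. We assume nothing about block sizes, degrees or the separation between blocks.
\begin{enumerate}
\item Two $q$-block models whose $k$-vertex samples are within total variation distance $1/2$ are at fractional edit distance $O(\log q/\sqrt k)$ (Theorem~\ref{thm:upper}). In particular, the counts of patterns with $O(\eps^{-2}\log^2n)$ vertices determine every $n$-vertex graph up to $\eps n^2$ edits.
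\item This rate is optimal for all $q$ and $k$. For $k\le c\log^2q$, models at constant distance can have exactly the same pattern densities (Theorem~\ref{thm:lower}).
\item Message passing on top of rooted pattern counts does not lower this threshold (Theorem~\ref{thm:mpnn}).
\item Testing between two given $q$-block models at distance $\eps$ takes $\Theta(\eps^{-2}\log^2q)$ vertices in the worst case. Learning a model to a small fixed accuracy from unaligned graphs is possible with graphs of size $O(\log^2q)$, and impossible with graphs of size $o(\log^2q)$ (Section~\ref{sec:learning}).
\end{enumerate}
All proofs are given in the appendix.

\paragraph{Related Work.}
The closest work is that of \citet{FM}. They describe an alignment by its values on a small set of vertices, and locate the other vertices by their neighbourhoods in this set. We use this idea too. Their tester must reject all distant graphs at once, which is why it needs about $\sqrt n$ queries.

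Exact identifiability of block models was studied under non-degeneracy assumptions by \citet{AMR} and \citet{CDP}. Without such assumptions, patterns with $4q^2-q$ vertices suffice \citep{GKP}. \citet{MBH} study testing between two random graph models by graph convolutional networks. \citet{Xu} learn a model from unaligned graphs using a Gromov--Wasserstein loss, and \citet{Ram} do so from pattern counts, with a guarantee in cut distance.

Our upper bound uses the pinning argument of \citet{Mon} and \citet{RT}. It also decomposes a transport cost over several scales, as is customary for empirical measures \citep{WB}. Our lower bound hides a parity twist in the manner of \citet{CFI}, and uses the self-correction idea behind linearity testing \citep{BLR}.

\section{Pattern Counts and Graph Distances}

We write $\log$ for the binary logarithm and $\TV$ for total variation distance. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

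\paragraph{Block models.}
A \emph{$q$-block model} $U$ consists of a set $X$ of at most $q$ labels, a probability distribution $\mu$ on $X$, and a symmetric function $U\colon X\times X\to[0,1]$. Its \emph{$k$-sample} is a random graph on $[k]$. One draws labels $x_1,\dots,x_k$ independently from $\mu$, and then includes each edge $\{i,j\}$ independently with probability $U(x_i,x_j)$. The labels are not observed. We write $\Gb(k,U)$ for the law of this graph. A graph with $n$ vertices is an $n$-block model, with $\mu$ uniform and $U$ its adjacency matrix.

\paragraph{Pattern counts.}
A \emph{pattern} is a simple graph $P$, and its \emph{density} in $U$ is
\[
t(P,U):=\E\prod_{\{i,j\}\in E(P)}U(x_i,x_j).
\]
For an $n$-vertex graph $G$, this is the number of homomorphisms from $P$ to $G$ divided by $n^{|V(P)|}$. We compare two models by
\[
\Delta_k(U,W):=\TV\bigl(\Gb(k,U),\Gb(k,W)\bigr),
\]
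which is half the $\ell_1$ distance between their vectors of $k$-vertex graphlet frequencies. By inclusion--exclusion, $\Delta_k(U,W)=0$ if and only if $t(P,U)=t(P,W)$ for all patterns with at most $k$ vertices.

\paragraph{Edit distances.}
For $n$-vertex graphs $G$ and $H$, let
\[
\ed(G,H):=\frac1{n^2}\min_\pi\sum_{u,v}|G(u,v)-H(\pi u,\pi v)|,
\]
where $\pi$ ranges over bijections. For models $U$ and $W$ with label distributions $\mu$ and $\nu$, and for $p\ge1$, let
\[
\delta_p(U,W):=\min_\gamma\bigl(\E\,|U(x,x')-W(y,y')|^p\bigr)^{1/p}.
\]
Here $\gamma$ ranges over couplings of $\mu$ and $\nu$, and $(x,y)$ and $(x',y')$ are independent draws from $\gamma$. Thus $\delta_1$ is the fractional edit distance and $\delta_2$ is the usual Gromov--Wasserstein distance. We have $\delta_p\le\delta_1^{1/p}$, with equality for $\{0,1\}$-valued models. For graphs of the same order,
\begin{equation}\label{eq:pik}
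\delta_1(G,H)\le\ed(G,H)\le3\,\delta_1(G,H).
\end{equation}
This is due to \citet{Pik}. We include a short proof in the appendix.

\section{What Small Patterns Determine}\label{sec:upper}

Our main result bounds the edit distance under a weak assumption on the pattern distributions.

\begin{theorem}\label{thm:upper}
Let $q\ge2$ and $k\ge1$. If $U$ and $W$ are $q$-block models with $\Delta_k(U,W)\le1/2$, then
\[
\delta_1(U,W)\le C\,\frac{\log q}{\sqrt k}.
\]
\end{theorem}

When $k$ is much smaller than $q$, a sample may miss almost every label, so we cannot proceed by estimating the models. Instead, we generate one graph from both models at once, which gives each vertex a pair of labels. Revealing the pairs of $t$ vertices aligns the models to accuracy about $(\log q)/t$. It also distorts the label distributions of the remaining vertices by about $\sqrt{t\log q/k}$. Any single choice of $t$ gives only the rate $(\log^2q/k)^{1/3}$. To obtain the optimal rate we use several values of $t$, and repair each distortion by moving labels only as far as the preceding accuracy requires.

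Together with~\eqref{eq:pik}, the theorem gives an approximate form of graph reconstruction.

\begin{corollary}\label{cor:graphs}
If two graphs with $n\ge2$ vertices have the same homomorphism counts from all patterns with at most $k$ vertices, then they can be made isomorphic by at most $Cn^2\log n/\sqrt k$ edge edits.
\end{corollary}

Since the dependence on $q$ is logarithmic, continuous models can be discretised very finely at little cost. The definitions above extend to such models, with an infimum over couplings.

\begin{corollary}\label{cor:smooth}
Let $U$ and $W$ be symmetric $[0,1]$-valued kernels on $[0,1]^d$, with arbitrary label distributions. Suppose that both are $\alpha$-H\"older in each argument, with constant one for the maximum norm and $0<\alpha\le1$. If $\Delta_k(U,W)\le1/4$, then $\delta_1(U,W)\le C(d/\alpha)\log(2k)/\sqrt k$.
\end{corollary}

\section{A Matching Lower Bound}\label{sec:lower}

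Neither the factor $\log q$ nor the exponent of $k$ can be improved.

\begin{theorem}\label{thm:lower}
For all $q\ge2$ and $k\ge1$ there are $\{0,1\}$-valued $q$-block models $U$ and $W$ with
\[
\Delta_k(U,W)\le\frac12\qquad\text{and}\qquad\delta_1(U,W)\ge c\min\Bigl\{1,\frac{\log q}{\sqrt k}\Bigr\}.
\]
If $k\le c\log^2q$, they can be chosen with $\Delta_k(U,W)=0$. For infinitely many $q$, and all $k\le cq$, they can also be chosen to be graphs with $q$ vertices.
\end{theorem}

It follows that, for every $p\ge1$, the largest value of $\delta_p$ compatible with $\Delta_k\le1/2$ is of order $\min\{1,\log q/\sqrt k\}^{1/p}$.

The models are bipartite. One side consists of points of $\Fb^{2m}$ and the other of linear functionals, so there are $2^{O(m)}$ labels. A sample is unaffected by a change of basis, and a change of basis has of order $m^2$ free bits. We use these bits to conceal a twist in the distribution of the points.

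\section{Does Message Passing Help?}\label{sec:mpnn}

A network may count patterns at each vertex and then propagate the counts along edges. Following \citet{BGRR}, let $\mathcal F$ be a set of rooted patterns. An \emph{$\mathcal F$-$\MPNN$} is a message passing network whose input at a vertex $v$ lists, for each pattern in $\mathcal F$, the number of homomorphisms sending its root to $v$. Such networks can distinguish graphs with equal global counts. They nevertheless face the same threshold.

\begin{theorem}\label{thm:mpnn}
For infinitely many $n$ there are $n$-vertex graphs $G$ and $H$ with $\ed(G,H)\ge c$ and the following property. If all patterns in $\mathcal F$ have at most $c\log^2n$ vertices, then no $\mathcal F$-$\MPNN$, of any depth or width, distinguishes $G$ from $H$.
\end{theorem}

Consider a target function $f$ on $n$-vertex graphs that is $1$-Lipschitz for $\ed$. By Corollary~\ref{cor:graphs}, it varies by at most $C\log n/\sqrt k$ among graphs with the same counts of patterns up to size $k$. Some function of these counts therefore approximates $f$ to that accuracy. By Theorem~\ref{thm:mpnn}, with patterns of size at most $c\log^2n$ every $\mathcal F$-$\MPNN$ has constant worst-case error on the target $\ed(\cdot,G)$.

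\section{Testing and Learning}\label{sec:learning}

\paragraph{Testing.}
In graph classification with two known class models, one observes a single graph and must decide which model produced it.

\begin{corollary}\label{cor:test}
Let $U$ and $W$ be $q$-block models with $\delta_1(U,W)\ge\eps$, and let $0<\omega\le1/2$. Some test distinguishes them with error probability at most $\omega$ from one sample with $O(\eps^{-2}\log^2q\,\log(1/\omega))$ vertices. For every $\eps\le c$ there is such a pair for which error probability below $1/4$ requires $\Omega(\eps^{-2}\log^2q)$ vertices.
\end{corollary}

\paragraph{Learning.}
Suppose next that the model is unknown, and that one observes many independent small graphs with no correspondence between their vertices.

\begin{corollary}\label{cor:learn}
There is an estimator which, given at least $Cq^2\log(qk)$ independent $k$-samples of any $q$-block model $U$, returns with probability at least $0.99$ a model $\hat U$ with $\delta_1(\hat U,U)\le C\log q/\sqrt k$. If $k\le c\log^2q$, then every estimator has worst-case expected error at least $c$, however many samples it receives.
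\end{corollary}

\section{Conclusion}

Patterns with $\Theta(\log^2n)$ vertices are necessary and sufficient to determine a graph up to a small constant fraction of its vertex pairs. Under approximate agreement of the pattern distributions, the optimal error is of order $\log n/\sqrt k$. Two questions remain. We have not determined whether exact agreement gives faster decay once $k$ is well above $\log^2n$. Also, our tests and estimators are information-theoretic, and we make no claim that they run in polynomial time.

\appendix
\section*{Appendix}

\section{Proofs of Section~\ref{sec:upper}}

We write $P(f)$ for the expectation of $f$ under a distribution $P$. Entropy, mutual information $I$ and relative entropy $\KL$ are measured in nats. Let $h^2(P,Q):=\sum_a(\sqrt{P(a)}-\sqrt{Q(a)})^2$. The Hellinger distance $h$ is a metric and does not increase when passing to marginals. It satisfies $h^2(P,Q)\le\KL(P\|Q)$ and $h^2(P\otimes P,Q\otimes Q)\le2h^2(P,Q)$. Since $P(a)\le2Q(a)+2(\sqrt{P(a)}-\sqrt{Q(a)})^2$, every $f$ with values in $[0,1]$ satisfies
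\begin{equation}\label{eq:hell}
P(f)\le2Q(f)+2h^2(P,Q).
\end{equation}

\subsection{Three lemmas}

Let $U$ and $W$ be as in Theorem~\ref{thm:upper}, with $k\ge2$, disjoint label sets $X$ and $Y$, and label distributions $\mu$ and $\nu$. Put $\ell:=\log q\ge1$. For pairs $z=(x,y)$ and $z'=(x',y')$ in $X\times Y$, let
\[
D(z,z'):=|U(x,x')-W(y,y')|.
\]

\begin{lemma}\label{lem:common}
There is an exchangeable random sequence $z_i=(x_i,y_i)$, $i\in[k]$, such that:
\begin{itemize}
\item[(a)] the laws of $(x_i)_i$ and $(y_i)_i$ are pointwise at most $4\mu^{\otimes k}$ and $4\nu^{\otimes k}$, respectively;
\item[(b)] $\beta:=\E\,D(z_1,z_2)\le6\sqrt{\ell/k}$.
\end{itemize}
\end{lemma}

\begin{proof}
Couple $A\sim\Gb(k,U)$ and $A'\sim\Gb(k,W)$ so that $A=A'$ with probability at least $1/2$. Draw the label sequences $\mathbf x$ and $\mathbf y$ from their conditional laws given $A$ and $A'$, respectively. We view $A$ and $A'$ as vectors indexed by pairs $i<j$, and put
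\[
\theta(\mathbf x):=(U(x_i,x_j))_{i<j},\qquad\theta'(\mathbf y):=(W(y_i,y_j))_{i<j},\qquad\lambda:=\sqrt{2k\ell}.
\]
Given $\mathbf x$, Hoeffding's inequality shows that a fixed vector $v$ satisfies $\langle A-\theta(\mathbf x),v\rangle\le\lambda\|v\|_2$, except with probability $e^{-2\lambda^2}$. Apply this to the at most $q^k$ vectors $\theta'(\tilde{\mathbf y})-\theta(\mathbf x)$ with $\tilde{\mathbf y}\in Y^k$. The total failure probability is at most $q^ke^{-4k\ell}\le1/8$. The same holds with the two models interchanged.

With probability at least $1/4$, we therefore have $A=A'$ and both families of inequalities. On this event, $\theta=\theta(\mathbf x)$ and $\theta'=\theta'(\mathbf y)$ satisfy
\[
\|\theta-\theta'\|_2^2=\langle A-\theta,\theta'-\theta\rangle+\langle A'-\theta',\theta-\theta'\rangle\le2\lambda\|\theta-\theta'\|_2.
\]
The average of $D(z_i,z_j)$ over $i<j$ is then at most $2\lambda\binom k2^{-1/2}\le6\sqrt{\ell/k}$. Condition on this event and permute the indices uniformly at random.
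\end{proof}

Let $\gamma_t$ be the conditional law of $z_k$ given $z_{\le t}=(z_1,\dots,z_t)$, and let $\mu_t$ and $\nu_t$ be its marginals. By exchangeability, every $z_i$ with $i>t$ has this conditional law.

\begin{lemma}\label{lem:marg}
For $1\le t\le k/2$,
\[
\E\,\KL(\mu_t\|\mu)\le\frac{8t\ell}k\qquad\text{and}\qquad\E\,\TV(\mu_t,\mu)\le\min\Bigl\{2\sqrt{t\ell/k},\ 3\sqrt{q/k}\Bigr\}.
\]
The same bounds hold for $\nu_t$ and $\nu$.
\end{lemma}

\begin{proof}
Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Hence
\[
(k-t)\,\E\,\KL(\mu_t\|\mu)\le I(x_{>t};z_{\le t})+\KL\bigl(\mathrm{law}(x_{>t})\,\|\,\mu^{\otimes(k-t)}\bigr)\le2t\ell+\ln4.
\]
The last step uses Lemma~\ref{lem:common}(a) and the fact that $z_{\le t}$ takes at most $q^{2t}$ values. This gives the first claim, and Pinsker's inequality gives the bound $2\sqrt{t\ell/k}$.

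Let $\hat\mu$ be the empirical distribution of $x_{>t}$, so that $\mu_t=\E[\hat\mu\mid z_{\le t}]$. For independent draws from $\mu$, the mean of $\TV(\hat\mu,\mu)$ is at most $\frac12\sqrt{q/(k-t)}$. Convexity and Lemma~\ref{lem:common}(a) now give $\E\,\TV(\mu_t,\mu)\le2\sqrt{q/(k-t)}\le3\sqrt{q/k}$.
\end{proof}

The third lemma combines several couplings with inaccurate marginals into one with exact marginals.

\begin{lemma}\label{lem:transport}
Let $0=\rho_0,\rho_1,\dots,\rho_L$ be pseudometrics on a finite set $Z$, with $\rho_{j-1}\le\rho_j\le\rho_{j-1}+s_{j-1}$ for numbers $s_{j-1}$. Let $\mu$ and $\nu$ be distributions on $Z$. For $j\in[L]$, let $\gamma^j$ be a distribution on $Z\times Z$ with marginals $\mu^j$ and $\nu^j$. Then some coupling $\gamma^*$ of $\mu$ and $\nu$ satisfies
\[
\gamma^*(\rho_L)\le\sum_{j=1}^L\Bigl(2\gamma^j(\rho_j)+s_{j-1}\bigl(\TV(\mu^j,\mu)+\TV(\nu^j,\nu)\bigr)\Bigr).
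\]
\end{lemma}

\begin{proof}
By Kantorovich duality, it suffices to bound $\mu(\varphi)-\nu(\varphi)$ for each $\varphi$ that is $1$-Lipschitz for $\rho_L$. Put $\varphi_j(a):=\min_b(\varphi(b)+\rho_j(a,b))$. Then $\varphi_0$ is constant, $\varphi_L=\varphi$, and $\varphi_j$ is $1$-Lipschitz for $\rho_j$. The difference $\psi_j:=\varphi_j-\varphi_{j-1}$ takes values in $[0,s_{j-1}]$ and is $2$-Lipschitz for $\rho_j$. Consequently
\[
\mu(\psi_j)-\nu(\psi_j)\le\mu^j(\psi_j)-\nu^j(\psi_j)+s_{j-1}\bigl(\TV(\mu^j,\mu)+\TV(\nu^j,\nu)\bigr),
\]
and $\mu^j(\psi_j)-\nu^j(\psi_j)\le2\gamma^j(\rho_j)$. Sum over $j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $\eps:=\ell/\sqrt k$. Since $\delta_1\le1$, we may assume that $\eps$ is below a small absolute constant. In particular, $k$ is large.

\paragraph{The scales.}
Let $\sigma_j:=2^{1-(3/2)^j}$. Then $\sigma_0=1$ and
\begin{equation}\label{eq:sum}
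\sum_{j\ge1}\frac{\sigma_{j-1}}{\sqrt{\sigma_j}}=\sum_{j\ge1}2^{\frac12-\frac14(3/2)^{j-1}}<\infty.
\end{equation}
Let $L$ be the least $j\ge1$ for which $\sigma_j\le\eps$ or $\sigma_{j-1}\le q^{-1/2}$. Then $L\le C(1+\log\ell)$, so $L^2\le C\sqrt\ell$ and
\begin{equation}\label{eq:noise}
L^2\beta\le C\eps.
\end{equation}
Put $s_j:=\sigma_j$ for $j<L$, and $s_L:=\eps$. This sequence is decreasing. Let $t_j:=\lceil40\ell/s_j\rceil$. Since $t_L=\lceil40\sqrt k\rceil$, we have $2t_L\le k/2$.

We assign a random profile to each label in $X\cup Y$. Put $r_i(x):=U(x,x_i)$ for $x\in X$ and $r_i(y):=W(y,y_i)$ for $y\in Y$. Define pseudometrics
\[
d_j(a,b):=\frac1{t_j}\sum_{i\le t_j}|r_i(a)-r_i(b)|,\qquad\rho_j:=\max_{1\le i\le j}\min\{s_{i-1},d_i\},\qquad\rho:=\rho_L.
\]
The $\rho_j$ take values in $[0,1]$ and satisfy the hypothesis of Lemma~\ref{lem:transport}. Moreover, $\rho_j$ depends only on $z_{\le t_j}$, and $\E\,d_i(x_k,y_k)=\beta$ for every $i$. Hence, for $t_j\le t<k$,
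\begin{equation}\label{eq:cost}
\E\,\gamma_t(\rho_j)=\E\,\rho_j(x_k,y_k)\le j\beta.
\end{equation}

\paragraph{A coupling with exact marginals.}
Apply Lemma~\ref{lem:transport} with $\gamma^j=\gamma_{t_j}$. This gives a coupling $\gamma^*$ of $\mu$ and $\nu$ that depends on $z_{\le t_L}$. We claim that
\begin{equation}\label{eq:star}
\E\,\gamma^*(\rho)\le C\eps.
\end{equation}
By~\eqref{eq:noise} and~\eqref{eq:cost}, the terms $2\gamma^j(\rho_j)$ have total expectation at most $C\eps$. By Lemma~\ref{lem:marg}, the $j$th total variation term has expectation at most
\[
4s_{j-1}\sqrt{t_j\ell/k}\le C\eps\,s_{j-1}/\sqrt{s_j}.
\]
By~\eqref{eq:sum}, these bounds sum to $C\eps$ over $j<L$. The same estimate covers $j=L$ if $\sigma_L\le\eps$. Otherwise $s_{L-1}\le q^{-1/2}$, and the other bound of Lemma~\ref{lem:marg} shows that the last term has expectation at most $6/\sqrt k\le6\eps$. This proves~\eqref{eq:star}.

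\paragraph{Profiles control rows.}
For $y,\tilde y\in Y$, let $d_W(y,\tilde y):=\E_{y'\sim\nu}|W(y,y')-W(\tilde y,y')|$. We claim that, with probability at least $3/4$,
\begin{equation}\label{eq:rows}
d_W(y,\tilde y)\le2\rho(y,\tilde y)+\eps\qquad\text{for all }y,\tilde y\in Y.
\end{equation}
Fix a pair with $d:=d_W(y,\tilde y)>\eps$, and choose $j$ with $s_j<d\le s_{j-1}$. Under $\nu^{\otimes k}$, the quantity $d_j(y,\tilde y)$ is an average of $t_j$ independent variables in $[0,1]$ with mean $d$. By Chernoff's bound, it is below $d/2$ with probability at most $e^{-t_jd/8}\le e^{-5\ell}$. When it is at least $d/2$, so is $\rho(y,\tilde y)$. By Lemma~\ref{lem:common}(a), the claim fails with probability at most $4q^2e^{-5\ell}<1/4$.

\paragraph{Pinning.}
The chain rule gives
\[
\sum_{t=t_L}^{2t_L-1}I(z_{t+1};z_k\mid z_{\le t})\le\ln(q^2)\le2\ell.
\]
Choose $T$ in this range with $I(z_{T+1};z_k\mid z_{\le T})\le2\ell/t_L\le\eps$. This mutual information equals $\E\,\KL(\Pi\|\gamma_T\otimes\gamma_T)$, where $\Pi$ is the conditional law of $(z_{T+1},z_k)$. Thus~\eqref{eq:hell} gives
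\[
\E\,(\gamma_T\otimes\gamma_T)(D)\le2\beta+2\eps\le C\eps.
\]
By Lemma~\ref{lem:marg}, both $h^2(\mu_T,\mu)$ and $h^2(\nu_T,\nu)$ have expectation at most $8T\ell/k\le C\eps$. We combine these bounds with \eqref{eq:cost}, \eqref{eq:star} and Markov's inequality. There is then a value of $z_{\le T}$ for which~\eqref{eq:rows} holds and
\begin{equation}\label{eq:all}
\gamma^*(\rho)+\gamma_T(\rho)+(\gamma_T\otimes\gamma_T)(D)+h^2(\mu_T,\mu)+h^2(\nu_T,\nu)\le C\eps.
\end{equation}
Fix this value for the rest of the proof.

\paragraph{Comparing the two couplings.}
Write $\gamma_T(x,y)=\mu_T(x)\kappa(y\mid x)$ for a Markov kernel $\kappa$. Draw $(x,y)$ from $\gamma^*$, and then $\tilde y$ from $\kappa(\cdot\mid x)$. Let $\tilde\gamma$ be the law of $(x,\tilde y)$, and $\tilde\nu$ the law of $\tilde y$. Then
\[
h(\tilde\gamma,\gamma_T)=h(\mu,\mu_T)\qquad\text{and}\qquad h(\tilde\nu,\nu)\le h(\mu,\mu_T)+h(\nu_T,\nu).
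\]
By~\eqref{eq:hell} and~\eqref{eq:all}, each of $\tilde\gamma(\rho)$, $(\tilde\gamma\otimes\tilde\gamma)(D)$ and $h^2(\tilde\nu,\nu)$ is at most $C\eps$. By~\eqref{eq:rows} and the triangle inequality for $\rho$,
\[
\E\,d_W(y,\tilde y)\le2\gamma^*(\rho)+2\tilde\gamma(\rho)+\eps\le C\eps.
\]
Let $(x',y',\tilde y')$ be an independent copy of $(x,y,\tilde y)$. Since $\gamma^*$ couples $\mu$ and $\nu$,
\begin{align*}
\delta_1(U,W)\le{}&\E|U(x,x')-W(\tilde y,\tilde y')|\\
&+\E|W(\tilde y,\tilde y')-W(y,\tilde y')|+\E|W(y,\tilde y')-W(y,y')|.
\end{align*}
The first term is $(\tilde\gamma\otimes\tilde\gamma)(D)$. By~\eqref{eq:hell}, the second is at most $2\,\E\,d_W(y,\tilde y)+2h^2(\tilde\nu,\nu)$. The third equals $\E\,d_W(y',\tilde y')$, because $y$ has law $\nu$ and $W$ is symmetric. All three are at most $C\eps$.\qed

\subsection{Proof of Corollaries~\ref{cor:graphs} and~\ref{cor:smooth}}

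For Corollary~\ref{cor:graphs} it remains to verify~\eqref{eq:pik}. The first inequality holds because a bijection defines a coupling. For the second, put $e(\pi,\tau):=n^{-2}\sum_{u,v}|G(u,v)-H(\pi u,\tau v)|$. The quantity $n^{-2}\sum_{u,v}|H(\pi_1u,\tau v)-H(\pi_3u,\tau v)|$ does not depend on the bijection $\tau$, so it is at most $e(\pi_1,\pi_2)+e(\pi_3,\pi_2)$. Therefore
\[
e(\pi_1,\pi_1)\le e(\pi_3,\pi_1)+e(\pi_1,\pi_2)+e(\pi_3,\pi_2).
\]
By Birkhoff's theorem, an optimal coupling is a mixture of bijections. Draw $\pi_1,\pi_2,\pi_3$ independently from this mixture. Each term on the right then has mean $\delta_1(G,H)$.

For Corollary~\ref{cor:smooth}, divide $[0,1]^d$ into $q=\lceil(8k^2)^{1/\alpha}\rceil^d$ equal cubes, and replace each label by the centre of its cube. Each kernel changes pointwise by at most $1/(4k^2)$, so the law of its $k$-sample changes by at most $1/8$ in total variation. Apply Theorem~\ref{thm:upper} to the resulting block models, and use the triangle inequality for $\delta_1$.\qed

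\section{Proofs of Section~\ref{sec:lower}}

\subsection{The construction}

Let $m$ be large. Put $J:=32m^2$ and $K:=\lfloor c_1m^2\rfloor$, where $c_1>0$ is a small absolute constant.

\begin{lemma}\label{lem:vectors}
There are vectors $u_j,v_j\in\Fb^m$, $j\in[J]$, such that:
\begin{itemize}
\item[(i)] the $u_j$ are distinct and non-zero, and so are the $v_j$;
\item[(ii)] each non-zero $\xi\in\Fb^m$ satisfies $\xi\cdot u_j=1$ for at least $J/4$ indices $j$;
\item[(iii)] if $R\subseteq[J]$ and $2\le|R|\le K$, then $\sum_{j\in R}v_ju_j^\top$ has rank at least two.
\end{itemize}
\end{lemma}

\begin{proof}
Choose all vectors independently and uniformly. With probability $1-o(1)$, any $16$ of the $u_j$ are linearly independent, and so are any $16$ of the $v_j$. This gives (i), and (iii) for $|R|\le16$. Property (ii) fails with probability at most $2^me^{-J/8}$.

Let $|R|>16$ and $r:=\min\{|R|,2m\}$. Let $d$ be the dimension of the span of the $u_j$ with $j\in R$. If $d<r/4$, then at least $3r/4$ of the first $r$ vectors lie in the span of their predecessors, and these spans have dimension below $m/2$. This has probability at most $2^{r-3mr/8}$.

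Given the $u_j$, the $m$ rows of $\sum_{j\in R}v_ju_j^\top$ are independent and uniform in their span. At most $2^{2m}$ matrices have rank at most one. So (iii) fails for $R$ with probability at most
\[
2^{r-3mr/8}+2^{2m-mr/4}\le2\cdot2^{-mr/8}.
\]
There are at most $J^r$ sets of size $r$, so the sets with $16<|R|\le2m$ contribute $o(1)$ in total. If $c_1$ is small, there are at most $(eJ/K)^K\le2^{m^2/8}$ remaining sets, and each contributes at most $2\cdot2^{-m^2/4}$.
\end{proof}

Let $V:=\Fb^m\times\Fb^m$. We write \emph{points} of $V$ as $p=(u,y)$ and linear \emph{functionals} as $f=(\xi,\eta)$, with $f(p)=\xi\cdot u+\eta\cdot y$. A distribution $\alpha$ on $V\setminus\{0\}$ defines a model $U_\alpha$. With probability $1/4$ a label is a point drawn from $\alpha$, and otherwise it is a uniform functional. A point $p$ and a functional $f$ are adjacent if $f(p)=1$. There are no other edges.

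For an amplitude $0<a\le1$ and a twist $b\in\Fb^J$, define
\[
\alpha_b(u_j,y):=\frac{1+a(-1)^{v_j\cdot y+b_j}}{J2^m}\qquad(j\in[J],\ y\in\Fb^m).
\]
The model $U_{\alpha_b}$ has at most $2^{2m+1}$ labels.

An $m\times m$ matrix $M$ defines a \emph{shear}. It sends a point $(u,y)$ to $(u,y+Mu)$ and a functional $(\xi,\eta)$ to $(\xi+M^\top\eta,\eta)$. Shears preserve $f(p)$.

\subsection{The samples are close}

\begin{lemma}\label{lem:close}
For every twist $b$,
\[
\Delta_k(U_{\alpha_0},U_{\alpha_b})^2\le\sum_{r>K}\binom kr a^{2r}.
\]
In particular, $\Delta_k=0$ if $k\le K$, and $\Delta_k\le1/2$ if $ka^2\le K/10$.
\end{lemma}

\begin{proof}
Generate a sample by drawing a side, a point and a functional for each vertex, and using the label on the chosen side. Apply one uniformly random shear to all labels. The graph does not change. The sheared functionals are still independent and uniform, and are independent of the sheared points. It thus suffices to compare the laws of the sheared points $(u_{j_i},y_i)_{i\in[k]}$.

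For $S\subseteq[k]$, put
\[
\chi_S:=\prod_{i\in S}(-1)^{v_{j_i}\cdot y_i},\qquad B_S:=\sum_{i\in S}v_{j_i}u_{j_i}^\top,\qquad b_S:=\sum_{i\in S}b_{j_i}.
\]
With respect to uniform $(j_i,y_i)_i$, the sheared points have density
\[
g_b=\E_M\prod_{i=1}^k\bigl(1+a(-1)^{v_{j_i}\cdot(y_i+Mu_{j_i})+b_{j_i}}\bigr)=\sum_{S:\,B_S=0}a^{|S|}(-1)^{b_S}\chi_S.
\]
Suppose that $|S|\le K$ and $B_S=0$. By Lemma~\ref{lem:vectors}, each index then occurs an even number of times among $(j_i)_{i\in S}$, so $b_S=0$. Given the indices $j_i$, the functions $\chi_S$ are orthonormal. Hence $\|g_b-g_0\|_2^2\le4\sum_{r>K}\binom kra^{2r}$. The total variation distance is at most $\frac12\|g_b-g_0\|_2$, which proves the inequality.

If $ka^2\le K/10$ and $r>K$, then $\binom kra^{2r}\le(e/10)^r$. These terms sum to less than $1/4$.
\end{proof}

\subsection{The models are far apart}

Call $\alpha$ \emph{spread} if every non-zero functional equals $1$ with $\alpha$-probability at least $1/4$. Each $\alpha_b$ is spread. For $\eta=0$ this is Lemma~\ref{lem:vectors}(ii). For $\eta\ne0$, the bit $\eta\cdot y$ is unbiased given $j$ unless $\eta=v_j$, and this happens for at most one $j$.

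\begin{lemma}\label{lem:rigid}
If $\alpha$ and $\alpha'$ are spread, then
\[
\delta_1(U_\alpha,U_{\alpha'})\ge c\min_{g\in\mathrm{GL}(V)}\TV(\alpha,g\alpha'),
\]
where $g\alpha'$ denotes the image of $\alpha'$ under $g$.
\end{lemma}

\begin{proof}
Take an optimal coupling, of cost $\delta$. We may assume that $\delta\le1/4600$. The degree of a label is the probability that a random label is adjacent to it. Points have degree $3/8$ and functionals have degree at most $1/4$. The degrees of coupled labels differ by at most $\delta$ on average, so pairs from different sides have mass at most $8\delta$. Recoupling this mass within the sides raises the cost to at most $17\delta$.

We obtain a coupling $(p,p')$ of $\alpha$ and $\alpha'$, and an independent coupling $(f,f')$ of two uniform functionals, with
\begin{equation}\label{eq:err}
\Pr[f(p)\ne f'(p')]\le\tfrac83\cdot17\delta\le46\delta.
\end{equation}
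The \emph{error} of a fixed pair $(f,f')$ is the probability over $(p,p')$ that $f(p)\ne f'(p')$. Call the pair \emph{good} if its error is at most $1/25$. By Markov's inequality, the coupled pair is good with probability at least $3/4$.

Error is subadditive, so a sum of at most six good pairs has error below $1/4$. Since $\alpha$ and $\alpha'$ are spread, if one component of such a sum is zero, then so is the other.

At least three quarters of all functionals are first components of good pairs. Every $f$ can therefore be written as $f_1+f_2$ with $(f_1,f_1')$ and $(f_2,f_2')$ good. Put $\Lambda f:=f_1'+f_2'$. The observation above, applied to sums of four, six and two pairs, shows that $\Lambda$ is well defined, additive and injective. Applied to sums of three pairs, it shows that $f'=\Lambda f$ for every good pair. Let $g\in\mathrm{GL}(V)$ be the transpose of $\Lambda$, so that $f'(p')=f(gp')$ for good pairs.

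If $p\ne gp'$, then $f(p)\ne f(gp')$ with probability $1/2$, and hence $f(p)\ne f'(p')$ with probability at least $1/4$. By~\eqref{eq:err}, $\TV(\alpha,g\alpha')\le\Pr[p\ne gp']\le184\delta$.
\end{proof}

\begin{lemma}\label{lem:far}
For each amplitude $a$ there is a twist $b$ with $\delta_1(U_{\alpha_0},U_{\alpha_b})\ge ca$.
\end{lemma}

\begin{proof}
The distance $\TV(\alpha_b,\alpha_{b'})$ is $a/J$ times the Hamming distance between $b$ and $b'$. For fixed $g\in\mathrm{GL}(V)$, the twists with $\TV(\alpha_0,g\alpha_b)\le a/8$ thus lie in a Hamming ball of radius $J/4$. They form a fraction at most $e^{-J/8}=e^{-4m^2}$ of all twists. Since $|\mathrm{GL}(V)|\le2^{4m^2}$, some twist lies in none of these sets. Apply Lemma~\ref{lem:rigid}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

For large $q$, take $m:=\lfloor(\log q-1)/2\rfloor$. Put $a:=1$ if $k\le K$, and $a:=\sqrt{K/(10k)}$ otherwise. Lemmas~\ref{lem:close} and~\ref{lem:far} give the first two claims.

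For bounded $q$, the second claim is vacuous once $c$ is small. For the first, use two labels, with an edge exactly when both endpoints have the first label. Give that label probability $1/2$ in $U$ and $1/2+\tau$ in $W$, where $\tau:=1/(4\sqrt k)$. Pinsker's inequality gives $\Delta_k\le\sqrt{2k\tau^2}<1/2$. The edge densities differ by at least $\tau$, so $\delta_1\ge\tau$.

To obtain graphs, let $q=4J\cdot4^m$. For $k\le cq$ the amplitude above is at least $2^{-m}$. Round it down to a multiple of $2^{-m}$, which loses at most a factor of two. Take $2^m(1+a(-1)^{v_j\cdot y+b_j})$ copies of each point $(u_j,y)$ and $3J$ copies of each functional. The resulting graph $G_b$ has $q$ vertices and the same samples as $U_{\alpha_b}$. A coupling of vertices induces a coupling of labels with the same cost, so the distance bound is preserved.\qed

\section{Proofs of Section~\ref{sec:mpnn}}

\subsection{Proof of Theorem~\ref{thm:mpnn}}

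Take $G_0$ and $G_b$ with $a=1$ and $b$ as in Lemma~\ref{lem:far}. The points present in $G_b$ are those $(u_j,y)$ with $v_j\cdot y=b_j$. In both graphs, delete the functionals with $\eta\in\{v_1,\dots,v_J\}$. This removes a fraction $o(1)$ of the vertices, so the edit distance remains at least a constant. The order $n$ of the resulting graphs satisfies $K\ge c\log^2n$.

By \citet[Proposition~1]{BGRR}, an $\mathcal F$-$\MPNN$ cannot distinguish two graphs if colour refinement, started from the rooted counts, produces the same multiset of colours on both. We partition the vertices of each graph into three kinds of classes:
\begin{itemize}
\item for each $j$, the points with first component $u_j$;
\item for each remaining $\eta\ne0$, the functionals with second component $\eta$;
\item for each $\xi$, the copies of the functional $(\xi,0)$.
\end{itemize}
Corresponding classes have the same size in both graphs, and their labels lie in one orbit of the shears. We show that neighbour counts and rooted counts depend only on the class, and not on the twist. By induction, the same then holds for the colours in every round, which proves the theorem.

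\paragraph{Neighbour counts.}
The bipartite graph between the classes of $j$ and $(\xi,0)$ is complete or empty according to $\xi\cdot u_j$. Between the classes of $j$ and $\eta\ne0$, each vertex is adjacent to half of the opposite class. This holds because $u_j\ne0$ and because $\eta$ and $v_j$ are linearly independent.

\paragraph{Rooted counts.}
Fix a rooted pattern with at most $K$ vertices, and send its root to a vertex with label $w$. Prescribe a class for the image of every other vertex. Let $j_1,\dots,j_r$ be the point classes prescribed, listed with repetitions. Up to a factor independent of $w$ and $b$, the number of such homomorphisms is
\[
\sum_{y_1,\dots,y_r\in\Fb^m}\Phi(w;\mathbf y)\prod_{i=1}^r\bigl(1+(-1)^{v_{j_i}\cdot y_i+b_{j_i}}\bigr)=\sum_{S\subseteq[r]}(-1)^{b_S}\Psi_S(w).
\]
Here $\Phi(w;\mathbf y)$ counts the choices of functional labels in the prescribed classes for which every edge of the pattern is present. Further, $\Psi_S(w):=\sum_{\mathbf y}\Phi(w;\mathbf y)\chi_S$, with $\chi_S$, $B_S$ and $b_S$ as in Lemma~\ref{lem:close}.

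The function $\Phi$ does not involve $b$, and is invariant under shearing all its labels at once. Writing $Mw$ for the sheared label and $\langle\cdot,\cdot\rangle$ for the entrywise inner product, we obtain
\begin{equation}\label{eq:cov}
\Psi_S(Mw)=(-1)^{\langle B_S,M\rangle}\Psi_S(w).
\end{equation}
Thus $\Psi_S$ vanishes on the orbit of $w$ unless $B_S$ is orthogonal to all shears that fix $w$. For $w=(u_j,y)$, this requires $B_S=\theta u_j^\top$ for some $\theta$. For $w=(\xi,\eta)$, it requires $B_S=\eta\theta^\top$. In both cases $B_S$ has rank at most one. By Lemma~\ref{lem:vectors}(iii), at most one index occurs an odd number of times among $(j_i)_{i\in S}$.

If there is no such index, then $b_S=0$ and $B_S=0$. By~\eqref{eq:cov}, the term is constant on the orbit and independent of $b$.

Otherwise $B_S=v_{j'}u_{j'}^\top$ for some $j'$. Then $w$ is not a functional, since those with $\eta=v_{j'}$ were deleted. So $w=(u_j,y)$ with $j=j'$, and $b_S=b_j=v_j\cdot y$. The term equals $(-1)^{v_j\cdot y}\Psi_S(u_j,y)$. By~\eqref{eq:cov}, this is again constant on the orbit and independent of $b$.\qed

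\section{Proofs of Section~\ref{sec:learning}}

\subsection{Proof of Corollary~\ref{cor:test}}

By Theorem~\ref{thm:upper}, $\Delta_{k_0}(U,W)>1/2$ for some $k_0=O(\eps^{-2}\log^2q)$. So there is a set of $k_0$-vertex graphs whose probabilities under the two models differ by more than $1/2$. Split the observed vertices into $O(\log(1/\omega))$ groups of size $k_0$. The induced subgraphs are independent. By Hoeffding's inequality, the fraction of them that lie in this set identifies the model with probability at least $1-\omega$.

If $\Delta_k\le1/2$, the two error probabilities of any test sum to at least $1/2$. The lower bound thus follows from Theorem~\ref{thm:lower}.\qed

\subsection{Proof of Corollary~\ref{cor:learn}}

Let $\mathcal N$ consist of the models on $[q]$ whose edge probabilities are multiples of $1/(20k^2)$ and whose label probabilities are multiples of $1/(40qk)$. Then $\log|\mathcal N|\le Cq^2\log(qk)$. By rounding, some $U_0\in\mathcal N$ satisfies $\Delta_k(U_0,U)\le1/20$.

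We use the minimum distance estimator of \citet{Yat}. For each pair of models in $\mathcal N$, fix an event that attains their distance $\Delta_k$. By Hoeffding's inequality, with probability at least $0.99$ the empirical frequencies of all these events are within $1/20$ of their true probabilities. Let $\hat U\in\mathcal N$ minimise the largest deviation from these frequencies. This deviation is at most $1/10$ for $U_0$, and hence also for $\hat U$. It follows that $\Delta_k(\hat U,U_0)\le1/5$ and $\Delta_k(\hat U,U)\le1/4$, so Theorem~\ref{thm:upper} applies.

For $k\le c\log^2q$, Theorem~\ref{thm:lower} gives two models at constant distance whose samples have the same law. By the triangle inequality, every estimator has expected error at least half that distance on one of them.\qed

\end{document}
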